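# The Price of Anisotropic Multi-resolution Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-resolution quantizer lets a relay pass from a fine quantization to a coarse one, with the same result as if the data had been quantized only once. For scalars, this property costs a bounded number of bits. We study vectors in $\mathbb R^d$, where a resolution is an ellipsoid that must contain the error, and all ellipsoids of aspect ratio at most $\kappa$ must be served. For an input uniform on a large cube, fixed $d$ and $\kappa\to\infty$, we show that the least worst-case excess rate is $\Theta(\sqrt{\log\kappa})$ bits for $d=2$, and $(d-2+o(1))\log\kappa$ bits for $d=3,4$. For $d\ge5$ it is of order $\log\kappa$, with a coefficient between $d-3$ and $d-2$. These results hold for both fixed-length and entropy coding.

For $d\ge4$ we also prove a converse under error covariance constraints, valid for every square-integrable source and every block length. On average over orientations, the mean squared error along each axis is at most the square of the third shortest semi-axis, however much larger an error is permitted.

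## I. Introduction

A family of quantizers has the multi-resolution property if quantizing finely and then coarsely has the same effect as quantizing coarsely at once. Li [1] motivates this property by a chain of relays, each of which may have to lower the resolution without knowing what the other relays do. For scalar data, a resolution is a step size. One family can serve all step sizes with a bounded excess rate, and [1] finds the optimal tradeoff between rate and error among scale-invariant families.

Suppose now that the data is a vector. A downstream user may need some linear combinations of its entries more accurately than others. A resolution is then naturally an ellipsoid $E$ of permitted errors, and a relay lowers the resolution by passing to an ellipsoid $F\supseteq E$. As in [1], we ask that the output at resolution $F$ not depend on the intermediate resolutions. We also ask that no resolution be served much worse than another. How many bits does this cost?

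Two special cases suggest that it costs little. If all axes are coordinate axes, we can quantize each entry separately, with a bounded excess rate. If the source is white Gaussian and one increasing chain of error covariances below the source covariance is fixed, the optimal test channels can be arranged in a Markov chain. This is the condition for successive refinement without loss [3].

For general ellipsoids, a simple scheme is to use a cubic grid fine enough for the shortest axis. When the aspect ratio is at most $\kappa$, it wastes up to $(d-1)\log\kappa+O(1)$ bits. We show that most of this waste is unavoidable in high dimensions, and that the plane is an intermediate case. The least worst-case excess rate, which we call the *price*, behaves as follows.

| Dimension | Price as $\kappa\to\infty$ |
|---|---|
| $d=1$ | bounded [1] |
| $d=2$ | $\Theta(\sqrt{\log\kappa})$ |
| $d=3,4$ | $(d-2+o(1))\log\kappa$ |
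| $d\ge5$ | between $(d-3-o(1))\log\kappa$ and $(d-2+o(1))\log\kappa$ |

The table concerns deterministic quantization of one vector, uniform on a large cube, with the error always inside the ellipsoid. We do not determine the exact coefficient for $d\ge5$.

For $d\ge4$, long blocks and randomization do not remove the obstruction. Consider a white Gaussian source of unit variance in $\mathbb R^4$, at any block length. Allow mean squared error $a^2<1$ along three axes, and a larger error along the fourth. For any multi-resolution family that serves all ellipsoids up to this aspect ratio, some orientation needs $4\log(1/a)$ bits per vector. This is exactly the rate needed if the fourth tolerance had not been relaxed.

Sections II and III define the quantizers and their rates. Section IV states the main theorem and gives the construction. Section V proves the converse results.

### A. Previous Work

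Successive refinement was studied by Koshelev [2], Equitz and Cover [3] and Rimoldi [4], and multi-resolution vector quantizers by Effros and Dugatkin [5]. Nayak, Tuncel, Gündüz and Erkip [6] allow a separate distortion constraint on each component. In these works the resolutions form one chain. Our definition is that of Li [1], with step sizes replaced by the partially ordered set of ellipsoids.

Harbuzova, Ordentlich and Polyanskiy [7] show that, for a Gaussian source, one codebook can serve all quadratic distortion measures at a cost of at most $0.11$ bit per dimension. There the encoder sees the original data, and the outputs for different measures need not be functions of one another.

The closest result to our converse is due to Pedersen and Sato [8]. They prove that there is no Brownian motion indexed by the cone of positive semidefinite $d\times d$ matrices for $d\ge2$. This rules out one exact Gaussian structure, but does not measure the loss.

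The construction uses the digit-by-digit approximation of lines from the fast discrete Radon transform [9], [10]. Consistent digital rays and segments [11], [12] satisfy a related condition on a single grid. The converses use the smoothing property of the X-ray transform [13], a pointwise inequality of the type introduced by Hajłasz [14], and the averaging of entropy over scales, as in [15].

## II. Anisotropic Multi-resolution Quantizer

Logarithms are to base 2, and $\operatorname{vol}$ denotes Lebesgue measure. The letters $c,C$ denote positive constants that depend only on $d$ and may change between occurrences.

An *ellipsoid* $E\subseteq\mathbb R^d$ is closed, centered at the origin, and has nonempty interior. We write $a_1\le\dots\le a_d$ for its semi-axes and $e_1,\dots,e_d$ for corresponding orthonormal axes. Its support function is
$$w_E(u):=\max_{y\in E}\langle u,y\rangle=\Big(\sum_j a_j^2\langle u,e_j\rangle^2\Big)^{1/2}.$$
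If $E\subseteq F$, then $w_E\le w_F$, and $a_j(E)\le a_j(F)$ by the min-max principle. Let $\mathcal E_\kappa$ be the set of ellipsoids with $a_d/a_1\le\kappa$. Unless stated otherwise, $\kappa\ge4$, and we write $L:=\log\kappa$.

**Definition 1.** An *anisotropic multi-resolution quantizer (AMRQ)* is a family $\{Q_E\}_{E\in\mathcal E_\kappa}$ of maps $\mathbb R^d\to\mathbb R^d$ with countable ranges, jointly measurable in $(E,x)$, such that for all $x$,
$$x-Q_E(x)\in E,\qquad Q_F(Q_E(x))=Q_F(x)\quad\text{whenever }E\subseteq F.$$

The *cells* of $Q_E$ are its level sets. They need not be convex or connected. The converses use the second condition only through the fact that $Q_F(x)$ is a function of $Q_E(x)$.

## III. Quantities of Interest

Following [1], we measure rates relative to the volume of a large input region.

**Definition 2.** Let $X_t$ be uniform on $[-t,t]^d$. The *log-rate* and the *entropy rate* of a quantizer $Q$ are
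$$R_0(Q):=\limsup_{t\to\infty}\big(\log\#Q([-t,t]^d)-d\log(2t)\big),$$
$$R_1(Q):=\limsup_{t\to\infty}\big(H(Q(X_t))-d\log(2t)\big).$$
For $\eta\in\{0,1\}$, the *price* is
$$P_\eta(d,\kappa):=\inf_{\{Q_E\}}\ \sup_{E\in\mathcal E_\kappa}\big(R_\eta(Q_E)+\log\operatorname{vol}E\big),$$
where the infimum is over AMRQs.

A cell of $Q_E$ has volume at most $\operatorname{vol}E$, so $0\le P_1\le P_0$. For one ellipsoid considered alone, tiling by an inscribed box gives $R_0+\log\operatorname{vol}E\le C$. Up to a constant, the price is therefore the cost of the multi-resolution property itself.

For the converses we work in a finite cube. Let $\Omega_E(x)$ be the part of the cell of $x$ that lies in $[-t,t]^d$. Define the *deficit*
$$\Delta_t(E):=\mathbf E\log\frac{\operatorname{vol}E}{\operatorname{vol}\Omega_E(X_t)}=\log\operatorname{vol}E-h\big(X_t\mid Q_E(X_t)\big),\tag{1}$$
where $h$ is differential entropy. The logarithm inside the expectation is nonnegative, and
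$$\limsup_{t\to\infty}\Delta_t(E)=R_1(Q_E)+\log\operatorname{vol}E.$$

**Proposition 3.** *Consider an AMRQ with finite entropy rates. Let $\mu$ be a probability measure on a subset of $\mathcal E_\kappa$ whose semi-axes are bounded above and away from zero. If $R_1(Q_E)+\log\operatorname{vol}E\le r$ on this subset, then for all large $t$, the deficit is bounded on the subset and $\int\Delta_t\,d\mu\le r+1$.*

*Proof.* Choose a ball $E_0$ contained in all these ellipsoids. Its cells refine theirs, so
$$\Delta_t(E)\le\Delta_t(E_0)+\log(\operatorname{vol}E/\operatorname{vol}E_0).$$
The right side is uniformly bounded for large $t$. The reverse Fatou lemma gives the claim. ∎

## IV. Staircase Multi-resolution Quantizer

The following is the main result. Its upper bounds are proved in this section, and its lower bounds in Section V.

**Theorem 4.** *For $d\ge2$, $\kappa\ge4$ and $\eta\in\{0,1\}$,*
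$$P_\eta(d,\kappa)\le(d-2)\log\kappa+C\sqrt{\log\kappa},$$
*and*
$$P_\eta(d,\kappa)\ge\begin{cases}c\sqrt{\log\kappa}-C,&d=2,\\ (d-2)\log\kappa-5\log\log\kappa-C,&d=3,4,\\ (d-3)\log\kappa-C,&d\ge5.\end{cases}$$

The upper bound follows from a statement about every shape. One direction can be quantized more accurately than the others, at a small extra cost.

**Theorem 5.** *For $d\ge2$ and $\kappa\ge4$, there is an AMRQ such that, for every $E\in\mathcal E_\kappa$,*
$$R_0(Q_E)\le-\log\big(a_1a_2^{d-1}\big)+C\sqrt{\log\kappa}.$$

For this AMRQ, the excess rate at $E$ is at most $\sum_{j\ge3}\log(a_j/a_2)+C\sqrt L$, as Theorem 4 requires.

For the construction, put
$$k:=\lceil\sqrt L\,\rceil,\qquad B:=2^k,\qquad \Gamma:=4(d+2)B^2,$$
so that $\kappa\le B^k$. For $j\in\mathbb Z$, write $[x]_j:=B^j\lfloor B^{-j}x\rfloor$, with the floor taken in each coordinate. Note that $[x]_j$ determines $[x]_{j'}$ for $j'\ge j$.

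**Definition 6.** For integers $i\le j$, let $\delta_{i,j}:=2^{j-i}B^i$. For a unit vector $m$, set $z^m_{i,i}(x):=0$. For $j>i$, let $z^m_{i,j}(x)$ be the result of rounding
$$z^m_{i,j-1}(x)+\big\langle[m]_{i-j},\,[x]_{j-1}-[x]_j\big\rangle$$
down to a multiple of $\delta_{i,j}$.

Call a triple $(i,j,m)$ with $i\le j$ *admissible* for $E$ if
$$w_E(m)\le\Gamma B^i\quad\text{and}\quad a_2(E)\le\Gamma B^j.$$
Two points lie in the same cell for $E$ if the pairs $\big([x]_j,z^m_{i,j}(x)\big)$ agree at the two points for every admissible triple. The *staircase multi-resolution quantizer* maps each point to the lexicographically smallest point of its cell.

The function $z^m_{i,j}$ is a staircase approximation of the inner product with $m$, within a cube of side $B^j$. Its rounding step doubles at each stage, so the accumulated error stays comparable to the current step.

*Proof of Theorem 5.* We first record three properties.

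(a) $z^m_{i,j}(x)$ depends on $x$ only through $[x]_i$, and on $m$ only through $[m]_{i-j}$.

(b) For fixed $m$ and $j'\ge j$, the pair $([x]_j,z^m_{i,j}(x))$ determines $([x]_{j'},z^m_{i,j'}(x))$.

(c) $\big|z^m_{i,j}(x)-\langle m,x-[x]_j\rangle\big|\le(d+2)\delta_{i,j}$.

Properties (a) and (b) follow from the recursion. Property (c) holds for $j=i$. At stage $j>i$, replacing $m$ by $[m]_{i-j}$ adds an error of at most $dB^i\le d\delta_{i,j}/2$, and rounding adds at most $\delta_{i,j}$. The previous error is at most $(d+2)\delta_{i,j}/2$. This proves (c) by induction.

Fix $E$. Let $i_0$ and $j_0$ be the least integers with $a_1\le\Gamma B^{i_0}$ and $a_2\le\Gamma B^{j_0}$. Then $i_0\le j_0\le i_0+k$. The triple $(i_0,j_0,e_1)$ is admissible, and every admissible triple has $i\ge i_0$ and $j\ge j_0$.

By (a), every cell is a finite union of half-open cubes of side $B^{i_0}$, so its smallest point exists. There are countably many distinct functions $z^m_{i,j}$, and the set of ellipsoids using a given one is $\sigma$-compact. Hence the family is jointly measurable.

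*Multi-resolution property.* If $E\subseteq F$, every triple admissible for $F$ is admissible for $E$. The cells for $E$ therefore refine those for $F$. Since $Q_E(x)$ lies in the cell of $x$, we have $Q_F(Q_E(x))=Q_F(x)$.

*Error.* Let $x,x'$ share a cell. Using the triple $(i_0,j_0,e_1)$, property (c), and $\delta_{i_0,j_0}\le B^{i_0+1}$, we obtain
$$|x-x'|\le\sqrt d\,B^{j_0}\le a_2/2,\qquad|\langle e_1,x-x'\rangle|\le2(d+2)B^{i_0+1}\le a_1/2.$$
The last inequality in each chain uses the minimality of $j_0$ or $i_0$. Hence $x-x'\in E$.

*Rate.* Put $j_1:=j_0-1$, and fix a cube on which $[x]_{j_1}$ is constant. Admissible triples with $i\ge j_1$ do not divide this cube. By (b), the remaining triples divide it no more finely than the functions
$$z^m_{i,j_1},\qquad i_0\le i<j_1,\quad w_E(m)\le\Gamma B^i.\tag{2}$$
For such an $m$, the component orthogonal to $e_1$ has length at most $\Gamma B^i/a_2<B^{i-j_1}$. Thus $m$ is within $2B^{i-j_1}$ of $e_1$ or $-e_1$. By (a), each $i$ contributes at most $C$ distinct functions to (2), so there are at most $Ck$ in all. By (c), each is within $C\delta_{i,j_1}$ of $\pm\langle e_1,x-[x]_{j_1}\rangle$.

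Cut the cube into at most $CB^{j_0-i_0}$ slabs normal to $e_1$, each of thickness at most $B^{i_0}$. On one slab, every function in (2) takes at most $C$ values, because its values are multiples of $\delta_{i,j_1}\ge B^{i_0}$. The cube therefore meets at most $2^{Ck}B^{j_0-i_0}$ cells. Dividing by its volume gives
$$2^{R_0(Q_E)}\le2^{Ck}B^{d}\,B^{-i_0}B^{-(d-1)j_0}\le\frac{2^{Ck}(B\Gamma)^d}{a_1a_2^{d-1}}.$$
Since $\log(B\Gamma)\le Ck$ and $k\le2\sqrt L$, the theorem follows. ∎

## V. Converse Results

### A. Four or More Dimensions, at Any Block Length

The first converse uses only second moments, and we state it in a wider setting. Let $X$ be a square-integrable random $d\times n$ matrix, whose columns form a block of $n$ source vectors. Let $\{Y_E\}_{E\in\mathcal E_\kappa}$ be random descriptions on the same probability space, such that
$$X-Y_E-Y_F\ \text{ is a Markov chain whenever }E\subseteq F.\tag{3}$$
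This allows randomized encoders. Common randomness can be included in every $Y_E$. Write
$$r_E:=X-\mathbf E[X\mid Y_E],\qquad\Sigma_E:=n^{-1}\mathbf E[r_Er_E^{\mathsf T}].$$
We assume that $r_E$ is jointly measurable in $E$ and the sample point. The distortion requirement is
$$u^{\mathsf T}\Sigma_Eu\le w_E(u)^2\quad\text{for all }u\in\mathbb R^d.\tag{4}$$
An AMRQ satisfies (3) and (4) with $n=1$ and $Y_E=Q_E(X)$.

**Theorem 7.** *Let $d\ge4$ and $\kappa>1$, and assume (3) and (4). Fix semi-axes $a_1\le\dots\le a_d$ with $a_d/a_1\le\kappa$. For each $j$, the average of $e_j^{\mathsf T}\Sigma_Ee_j$ over uniformly random orientations of $E$ is at most $\min\{a_j,a_3\}^2$.*

*Proof.* If $E\subseteq F$, then $r_F-r_E$ is a function of $(Y_E,Y_F)$, and (3) gives $\mathbf E[r_E\mid Y_E,Y_F]=0$. Hence
$$n^{-1}\mathbf E[r_Fr_E^{\mathsf T}]=\Sigma_E,\qquad\Sigma_E\preceq\Sigma_F.\tag{5}$$

For $j\le3$, the claim is (4). Fix $j\ge4$, and condition on all axes other than $e_1,e_2,e_3,e_j$. These four axes span a fixed space $W$, and $v:=e_j$ is uniform on its unit sphere $S$.

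Let $E_v\supseteq E$ be obtained by increasing $a_1$ and $a_2$ to $a_3$. It depends only on $v$. By (5), it suffices to show that
$$\sigma^2:=\int_Sv^{\mathsf T}\Sigma_{E_v}v\,dv\le a_3^2,$$
where $dv$ is the uniform probability measure.

For $u\in S$, let $F_u$ have semi-axis $a_3$ along $u$ and $a_j$ on $W\cap u^\perp$, with the other axes unchanged. All these ellipsoids and their dilates belong to $\mathcal E_\kappa$. If $u\perp v$, then $E_v\subseteq F_u$. Fix $\lambda>1$. By continuity, for all sufficiently small $\tau>0$,
$$E_v\subseteq\lambda F_u\quad\text{whenever }\langle u,v\rangle=\tau.$$

Define $f(u):=u^{\mathsf T}r_{\lambda F_u}$ and $g(v):=v^{\mathsf T}r_{E_v}$. These take values in the Hilbert space of random row vectors with inner product $n^{-1}\mathbf E[fg^{\mathsf T}]$. The function $f$ is odd, and $\|f(u)\|\le\lambda a_3$ by (4). Also, $\int\|g(v)\|^2dv=\sigma^2$.

Let $A_\tau f(v)$ be the average of $f$ over $\{u\in S:\langle u,v\rangle=\tau\}$. On this set, (5) gives $\langle f(u),g(v)\rangle=u^{\mathsf T}\Sigma_{E_v}v$, and the average of $u$ is $\tau v$. Therefore
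$$\tau\sigma^2=\int_S\langle A_\tau f(v),g(v)\rangle\,dv.\tag{6}$$

By the Funk–Hecke formula [16], $A_\tau$ multiplies a spherical harmonic of degree $\ell$ on the three-dimensional sphere by
$$\frac{\sin((\ell+1)\phi)}{(\ell+1)\sin\phi},\qquad\cos\phi=\tau.$$
For odd $\ell$,
$$|\sin((\ell+1)\phi)|=|\sin((\ell+1)(\pi/2-\phi))|\le(\ell+1)\tau.$$
Thus $A_\tau$ has norm at most $\tau/\sqrt{1-\tau^2}$ on odd square-integrable functions. Expanding in an orthonormal basis gives the same bound for Hilbert-valued functions.

Applying the Cauchy–Schwarz inequality to (6) yields $\sigma\le\lambda a_3/\sqrt{1-\tau^2}$. Let $\tau\to0$, and then $\lambda\to1$. ∎

**Corollary 8.** *Under the assumptions of Theorem 7, if $h(X)$ is finite, then some orientation of $E$ satisfies*
$$\frac1nI(X;Y_E)\ge\frac1nh(X)-\frac d2\log(2\pi e)-\log\big(a_1a_2a_3^{d-2}\big).\tag{7}$$
*For every AMRQ in dimension $d\ge4$ with finite entropy rates, and every shape in $\mathcal E_\kappa$, some orientation satisfies*
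$$R_1(Q_E)\ge-\log\big(a_1a_2a_3^{d-2}\big)-C.\tag{8}$$

*Proof.* The Gaussian maximum entropy bound gives
$$n^{-1}h(X\mid Y_E)\le\frac12\sum_j\log\big(2\pi e\,e_j^{\mathsf T}\Sigma_Ee_j\big).$$
By Jensen's inequality and Theorem 7, the right side has average at most $\frac d2\log(2\pi e)+\log(a_1a_2a_3^{d-2})$. This proves (7). For (8), apply the same average bound to $X_t$, and use (1) and Proposition 3. ∎

The shape $(1,1,1,\kappa,\dots,\kappa)$ gives the bound for $d\ge5$ in Theorem 4. Whenever $a_2=a_3$, (8) matches Theorem 5 up to $C\sqrt L$.

For a white Gaussian source of unit variance and $a_1=a_2=a_3=a<1$, the right side of (7) is $d\log(1/a)$. Isotropic Gaussian test channels attain this value, and give equality in Theorem 7.

### B. Three and Four Dimensions

The next two converses use the following standard estimate. For a bounded, compactly supported function $\varphi$ on $\mathbb R\times\mathbb R^l$, define its integrals along lines by
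$$\mathcal R\varphi(p,q):=\int\varphi(s,p+sq)\,ds,\qquad p,q\in\mathbb R^l.$$
Hats denote Fourier transforms in $p$, or in the second argument of $\varphi$.

**Proposition 9.** *For every axis-parallel cube $I\subseteq\mathbb R^l$ of side at most 1, and every $\xi\ne0$,*
$$\int_I\big|\widehat{\mathcal R\varphi}(\xi,q)\big|^2dq\le\frac{\sqrt l}{|\xi|}\int|\hat\varphi(s,\xi)|^2ds.$$

*Proof.* We have $\widehat{\mathcal R\varphi}(\xi,q)=\int\hat\varphi(s,\xi)e^{2\pi \mathrm i s\langle q,\xi\rangle}ds$. Choose a coordinate $j$ with $|\xi_j|\ge|\xi|/\sqrt l$. Integrate over $q_j\in\mathbb R$ by Plancherel's theorem, and then over the other coordinates in $I$. ∎

We now show that two short axes already force the cells to have small volume.

**Theorem 10.** *For $d\in\{3,4\}$, we have $P_1(d,\kappa)\ge(d-2)L-5\log L-C$.*

*Proof.* Fix an AMRQ with finite entropy rates, and put $l:=d-2$. For $\theta=(p,q)\in\Theta:=[0,1]^{2l}$, let $E_\theta$ have semi-axes 1 on the plane spanned by $(1,0,p)$ and $(0,1,q)$, and $\kappa$ on its orthogonal complement.

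For $(s,y)\in[0,1]\times[0,2]^l$, let $F_{s,y}$ have semi-axis 1 along $(1,s,y)$ and $\kappa$ on its orthogonal complement. Then $E_\theta\subseteq F_{s,p+sq}$ for all $s\in[0,1]$. Define the $\mathbb R^2$-valued function
$$\varphi_x(s,y):=\big\langle(1,s,y),\,x-Q_{F_{s,y}}(x)\big\rangle\,(4-6s,\ 12s-6)$$
on this box, and set it to zero outside. Then $|\varphi_x|\le C$. Put $G_x:=\mathcal R\varphi_x$.

Suppose $x,x'$ share a cell for $E_\theta$, and write $x'-x=z=(z_1,z_2,z')$ with $z'\in\mathbb R^l$. The two points also share a cell for every $F_{s,p+sq}$. The functions $4-6s$ and $12s-6$ are dual to $1$ and $s$ on $[0,1]$, so
$$G_{x'}(\theta)-G_x(\theta)=\big(z_1+\langle p,z'\rangle,\ z_2+\langle q,z'\rangle\big).\tag{9}$$
When $z'$ is large, the right side varies quickly with $\theta$. We show that the left side is too regular to agree with it on a large set.

*Regularity.* Translating $G_x$ by $\delta=(\delta_1,\delta_2)$ amounts to translating the second argument of $\varphi_x$ by $\delta_1+s\delta_2$. Since
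$$|e^{2\pi \mathrm i\langle\delta_1+s\delta_2,\xi\rangle}-1|^2\le C|\delta||\xi|,$$
Proposition 9 and Plancherel's theorem give
$$\int_\Theta|G_x(\theta+\delta)-G_x(\theta)|^2d\theta\le C|\delta|.$$
Define
$$M_x(\theta)^2:=\sum_\rho\frac1\rho\ \operatorname*{avg}_{|\delta|\le2\rho}|G_x(\theta+\delta)-G_x(\theta)|^2,$$
where $\rho$ ranges over the powers of two in $[\kappa^{-2},4]$. Then $\int_\Theta M_x^2\le CL$.

For $\theta,\theta'\in\Theta$ with $|\theta-\theta'|\ge\kappa^{-2}$, choose such a $\rho$ in $[|\theta-\theta'|,2|\theta-\theta'|)$. Comparing both values of $G_x$ with its average over the ball of radius $\rho$ about $\theta$ gives
$$|G_x(\theta)-G_x(\theta')|\le C|\theta-\theta'|^{1/2}\big(M_x(\theta)+M_x(\theta')\big).\tag{10}$$
Call $x$ *regular at* $\theta$ if $M_x(\theta)\le L$. For each $x$, this fails on a set of $\theta$ of measure at most $C/L$.

*Points sharing a cell.* Let $\Theta(x,x')$ be the set of $\theta$ at which $x,x'$ share a cell and are both regular. If this set is nonempty, then $z\in2E_\theta$ for some $\theta$. Hence $|z|\le2\kappa$ and $|z|\le C(1+|z'|)$.

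Assume $z'\ne0$. Take $\theta,\theta'\in\Theta(x,x')$ whose difference lies in the plane spanned by $(z',0)$ and $(0,z')$. Either $|\theta-\theta'|<\kappa^{-2}$, or (9) and (10) give
$$|z'|\,|\theta-\theta'|\le CL|\theta-\theta'|^{1/2}.$$
In both cases, $|\theta-\theta'|\le CL^2/|z'|^2$. Applying Fubini's theorem to the translates of this plane, and using also the trivial bound 1, we obtain for all $x,x'$
$$\operatorname{vol}\Theta(x,x')\le CL^4(1+|z|)^{-4}\,\mathbf 1\{|z|\le2\kappa\}.\tag{11}$$

*Entropy.* If $x$ is regular at $\theta$, let $N(x,\theta)$ be the volume of the set of regular points in its cell. Otherwise put $N(x,\theta):=0$. Since $d\le4$, integrating (11) over $x'$ gives
$$\int_\Theta N(x,\theta)\,d\theta\le CL^5.$$
Revealing whether $X_t$ is regular reduces its conditional entropy by at most one bit. An irregular point lies in a cell of volume at most $C\kappa^{d-2}$. Hence, by Jensen's inequality,
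$$\int_\Theta h\big(X_t\mid Q_{E_\theta}(X_t)\big)d\theta\le1+\log(1+CL^5)+\frac CL\log(C\kappa^{d-2})\le5\log L+C.$$
Now use (1), Proposition 3, and $\log\operatorname{vol}E_\theta\ge(d-2)L$. ∎

### C. The Plane

**Theorem 11.** *We have $P_1(2,\kappa)\ge c\sqrt L-C$.*

The proof considers the rank of a point in a vertical section of its cell. If the excess rate is small, then at a typical pair of scales this rank can be predicted from a coarse output and one linear projection of the point, for many directions of projection. Proposition 9 rules this out.

*Proof.* Suppose $R_1(Q_E)+\log\operatorname{vol}E\le r$ for all $E\in\mathcal E_\kappa$. Let $\epsilon\in(0,1)$ be a small absolute constant, and put
$$k:=r+2,\qquad s:=k/\epsilon,\qquad\Lambda:=L/8.$$
The constants $C$ below do not depend on $\epsilon$. We derive a contradiction from $\Lambda\ge s^2$. This proves $r+2>\epsilon\sqrt{L/8}$.

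For $m\in[0,1]$, define the sheared ellipse
$$E(a,b,m):=\big\{(u,y):(2^{-a}u)^2+(2^{-b}(y-mu))^2\le1\big\}.$$
It has area $\pi2^{a+b}$, and belongs to $\mathcal E_\kappa$ if $0\le a-b\le L-2$. The triangle inequality gives
$$E(a,b,m)\subseteq E(a+\epsilon,b+\epsilon,m')\quad\text{if }|m-m'|\le(2^\epsilon-1)2^{b-a}.\tag{12}$$

Choose $(a,b,m)$ uniformly from $[3\Lambda,4\Lambda]\times[0,\Lambda]\times[0,1]$, independently of $X:=X_t$. Information quantities and conditional laws are computed for fixed parameters. Unconditional expectations and probabilities also average over the parameters. We apply Proposition 3 to finitely many measures, and take $t$ large enough for all of them. Write $X=(U,X^{(2)})$ and $V:=X^{(2)}-mU$.

Put $\alpha:=(2^\epsilon-1)2^{b+s-a}\le1$. Divide $[0,1]$ into equal intervals of length between $\alpha/2$ and $\alpha$. Let $I$ be the interval containing $m$, and $m_0$ its left endpoint. By (12),
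$$\begin{aligned}E(a-s-2\epsilon,b-2\epsilon,m)&\subseteq E(a-s-\epsilon,b-\epsilon,m_0)\subseteq E(a,b,m)\\&\subseteq E(a+\epsilon,b+s+\epsilon,m_0)\subseteq E(a+2\epsilon,b+s+2\epsilon,m).\end{aligned}$$
Denote the outputs for these five ellipses by $W',W,Y,Z,Z'$, in this order. Each determines the next. Let $T$ be the output for $E(a,b-s,m)$, which also determines $Y$. All six ellipses belong to $\mathcal E_\kappa$. The outputs $W$ and $Z$ do not change as $m$ varies in $I$.

By (1), Proposition 3 and Markov's inequality, except with probability $8k/s=8\epsilon$,
$$\text{the cells of }Y\text{ and }Z\text{ have areas at least }2^{a+b-s/4}\text{ and }2^{a+b+3s/4}.\tag{13}$$
Here and below, cells are intersected with $[-t,t]^2$.

*Step 1: Three information quantities are small.* Define
$$\begin{aligned}D_1(a,b)&:=a+1-h(U\mid Y),\\ D_2(a,b)&:=b+1-h(V\mid Y,U),\\ D_3(a,b)&:=a+1-h(U\mid Y,V).\end{aligned}$$
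Given $Y$, the variables $U$ and $V$ lie in intervals of lengths $2^{a+1}$ and $2^{b+1}$. Thus each $D_i$ is nonnegative. By the chain rule, each is at most
$$a+b+2-h(X\mid Y)\le\Delta_t(E(a,b,m))+1.$$
Since all outputs are functions of $(U,V)$,
$$\begin{aligned}I(U;T\mid Y)&=D_1(a,b-s)-D_1(a,b),\\ H(W\mid Y,U)\le H(W'\mid Y,U)&=2\epsilon+D_2(a-s-2\epsilon,b-2\epsilon)-D_2(a,b),\\ H(Y\mid Z,V)\le H(Y\mid Z',V)&=2\epsilon+D_3(a,b)-D_3(a+2\epsilon,b+s+2\epsilon).\end{aligned}$$
On averaging, each difference cancels on the overlap of the square of parameters $(a,b)$ with its translate. The remaining positive term is an integral over a region of relative area at most $(s+4\epsilon)/\Lambda$. By Proposition 3, $D_i$ has mean at most $k$ over that region and $m\in[0,1]$. Since $ks/\Lambda\le\epsilon$,
$$\mathbf E\big[I(U;T\mid Y)+H(W\mid Y,U)+H(Y\mid Z,V)\big]\le C\epsilon.\tag{14}$$

*Step 2: The rank is predictable.* Let $\Phi_{W,U}$ and $\Phi_Y$ be the conditional distribution functions of $V$, given $(W,U)$ and given $Y$. They are almost surely continuous. Define
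$$f(X):=\Phi_{W,U}(V)-1/2.$$
Given $W$, this variable is uniform on $[-1/2,1/2]$. It depends on $m$ only through $m_0$, because subtracting $mU$ does not change ranks on a vertical line.

Let $\beta$ be the total variation distance between the laws of $T$ given $(W,U)$ and given $Y$. We have
$$I(T;W,U\mid Y)\le I(T;U\mid Y)+H(W\mid Y,U).$$
Pinsker's inequality and (14) therefore give $\mathbf E\beta\le C\sqrt\epsilon$. The output $T$ determines $V$ to within $\tau:=2^{b-s}$, so for every $v$,
$$\Phi_Y(v-2\tau)-\beta\le\Phi_{W,U}(v)\le\Phi_Y(v+2\tau)+\beta.$$
On a cell satisfying (13), the density of $V$ given $Y$ is at most $2^{1-b+s/4}$. Since $s\ge2/\epsilon$, it follows that
$$\mathbf E|\Phi_{W,U}(V)-\Phi_Y(V)|\le C\sqrt\epsilon+2^{2-3s/4}+8\epsilon\le C\sqrt\epsilon.$$

Let $\hat Y$ be a most likely value of $Y$ given $(Z,V)$. For fixed parameters, its error probability is at most $H(Y\mid Z,V)$. By (14), the function $g(Z,V):=\Phi_{\hat Y}(V)-1/2$ satisfies $\mathbf E|f-g|\le C\sqrt\epsilon$. Consequently,
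$$\mathbf E\big|\mathbf E[f\mid Z,V]\big|\ge\mathbf E|f|-2\mathbf E|f-g|\ge\frac14-C\sqrt\epsilon.\tag{15}$$

*Step 3: The rank is not predictable.* Fix $a,b,I$ and a cell $\Omega$ of $Z$ of positive area. Put $\varphi:=f\mathbf 1_\Omega$. This function does not depend on $m\in I$. For each such $m$, the mean of $|\mathbf E[f\mid Z,V]|$ over $\Omega$ is
$$\|\mathcal R\varphi(\cdot,m)\|_1/\operatorname{vol}\Omega.$$

The set $\Omega$ is a union of cells of $W$. On each of them, $f$ has mean zero and $V$ varies by at most $2^{b+1}$. Therefore
$$\big|\widehat{\mathcal R\varphi}(\xi,m)\big|\le C2^b|\xi|\operatorname{vol}\Omega.$$
Use this bound for $|\xi|\le\Xi:=2^{-b-s/2}$, and Proposition 9 for $|\xi|>\Xi$. We obtain
$$\operatorname*{avg}_{m\in I}\|\mathcal R\varphi(\cdot,m)\|_2^2\le C\Big(2^{2b}\Xi^3(\operatorname{vol}\Omega)^2+\frac{\operatorname{vol}\Omega}{\alpha\Xi}\Big).$$
Since $\Omega$ lies in a cell of $Z'$, the function $\mathcal R\varphi(\cdot,m)$ is supported in an interval of length at most $C2^{b+s}$. The Cauchy–Schwarz inequality and $2^\epsilon-1\ge\epsilon/2$ give
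$$\operatorname*{avg}_{m\in I}\Big(\frac{\|\mathcal R\varphi(\cdot,m)\|_1}{\operatorname{vol}\Omega}\Big)^2\le C\Big(2^{-s/2}+\frac{2^{a+b+s/2}}{\epsilon\operatorname{vol}\Omega}\Big).$$
If $\Omega$ satisfies (13), the right side is at most $C\epsilon^{-1}2^{-s/4}\le C\epsilon^2$. The other cells have total probability at most $8\epsilon$. Hence
$$\mathbf E\big|\mathbf E[f\mid Z,V]\big|\le C\epsilon.$$
For small enough $\epsilon$, this contradicts (15). ∎

Theorems 5, 10 and 11, together with Corollary 8 and $P_1\le P_0$, prove Theorem 4.

For $d\ge5$, the integral of (11) grows like a power of $\kappa$, so that argument no longer matches the construction. We expect the construction to have the correct leading term there as well.

**Conjecture 12.** *For every fixed $d\ge5$ and $\eta\in\{0,1\}$, we have $P_\eta(d,\kappa)=(d-2+o(1))\log\kappa$ as $\kappa\to\infty$.*
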